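# Local Robustness Certificates in Continuous-Time Reinforcement Learning Need Not Degrade with the Event Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Acero, Šiška and Zhang certify entropy-regularized policies against perturbations of small relative entropy rate. Their robust set is unaffected by how often the agent acts, but it shrinks to the baseline model as the environment jumps faster. We show that this collapse is avoidable, and we determine the best certificate of this local type. The main tool is an exact change-of-measure formula for discounted occupancy measures with one likelihood ratio per visited state, in place of one per jump. It yields the same performance bound over a larger robust set, which contains a fixed neighborhood of the baseline at every event rate. The only extra information needed is one escape rate per state. We then identify the smallest valid cost depending on the jump rates and the escape rate, up to absolute constants, whenever the escape rate is at least twice the discount rate.

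**Keywords.** Entropy regularization; policy robustness; continuous-time Markov decision processes; Markov chain perturbation; spanning forests.

## 1. Introduction

A robustness certificate describes a set of environments on which a policy is guaranteed to perform well. It is most useful when it is *local*: each state is charged for the error in its own jump rates, and the charges are averaged under the baseline model. Membership can then be checked without solving the perturbed model.

For continuous-time Markov decision processes (CTMDPs), Cao et al. [5] obtain such a certificate from the entropy-regularized objective. They observe that the discrete-time robust set of [7] becomes empty as the time step vanishes, and they repair this by charging the relative entropy rate.

However, a CTMDP has a second frequency, namely the rate at which events occur. This rate is large in the applications that motivate the theory, such as market making and queueing. The relative entropy rate charges every jump, so with $N$ events per unit time it tolerates relative errors only of order $N^{-1/2}$. Numerically, it is also the dominant source of conservatism [5, Appendix E]. We therefore ask:

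> *Can a local certificate remain informative at arbitrarily high event rates, and what is the least it can charge for a given error?*

**Our Contribution.** We answer both parts, the second up to absolute constants.

- We write the perturbed occupancy measure as a baseline expectation whose weight depends only on the *last exit* from each visited state (Theorem 3.1).
- We prove the performance bound of [5] over a larger local robust set (Theorem 3.2). This set tolerates relative errors inversely proportional to the expected number of *distinct* states visited.
- We give an explicit cost such that a constant multiple of it is valid, and every valid local cost exceeds a constant multiple of it when the escape rate is at least twice the discount rate (Theorem 3.4). In two limiting regimes we find the exact constant (Proposition 3.5).

### 1.1 Closely Related Works

**Entropy regularization and robustness.** Lower bounds under perturbed dynamics appear in [7, 2] for discrete time and in [5] for continuous time. Related uncertainty bounds based on path-space relative entropy are developed in [6]. Our treatment of rewards and policy entropy follows [5]. What is new is the treatment of the dynamics.

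**Perturbation of Markov chains.** O'Cinneide [10] showed that relative errors $\eta$ in an $n$-state chain change its invariant law by a factor $e^{O(n\eta)}$. This bound is independent of the event rate, but it charges every state, whether or not it is visited. Solan and Vieille [11] weaken the required closeness of the two kernels. Thiede, Van Koten and Weare [12] give entrywise sensitivities for the largest relative error, sharp within a factor of two. Their coefficients are computed from a substochastic matrix lying below both kernels, and they allow the support to change. Our bound controls relative entropy, and its weights depend on the baseline alone. It contains both the entropy-rate bound and an O'Cinneide-type bound in which $n$ is replaced by the expected number of visited states.

**Techniques.** We use the Markov chain on spanning trees of Anantharam and Tsoucas [1], which also underlies the Aldous–Broder algorithm [4]. See [13] for a recent use of forest weights as importance corrections. Clipping likelihood ratios goes back to Huber [9], and infimal convolutions of divergences are studied in [3]. Our lower bound stores a log-likelihood in a randomized counter, an idea from finite-memory hypothesis testing [8].

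## 2. Problem Formulation

**Entropy-regularized CTMDP.** The state space $\mathcal S$ and the action sets $\mathcal A_s$ are finite. We fix a discount rate $r>0$, an initial law $\rho$, and a reference policy $\mu$ of full support. The baseline model $\theta$ has jump rates $\lambda^a_{ss'}$ and reward $R>0$. A perturbed model $\tilde\theta\in\Theta$ has rates $\tilde\lambda^a_{ss'}$ and reward $\tilde R>0$. As in [5, Assumption 3.5], both models allow the same jumps. For these jumps we write
$$x^a_{ss'}=\log(\tilde\lambda^a_{ss'}/\lambda^a_{ss'}).$$

A stationary policy $\pi$ induces generators $Q$ and $\tilde Q$, where $Q_{ss'}=\sum_a\pi(a|s)\lambda^a_{ss'}$ for $s'\ne s$. Let $T$ be an independent exponential time of rate $r$. The normalized occupancy measures $d$ and $\tilde d$ are the laws of $S_T$ in the two models, and they have the same support. The performance of $\pi$ in the perturbed model is
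$$J(\pi;\tilde\theta)=\frac1r\sum_{s,a}\tilde d(s)\pi(a|s)\tilde R(s,a).$$
The symbols $\mathbb P$ and $\mathbb E$ refer to the baseline.

**The entropy-rate certificate.** Put $\phi(y)=e^y-1-y$ and
$$\operatorname{sm}_\tau[c](s)=\tau\log\sum_a\mu(a|s)e^{c(s,a)/\tau}.$$
For $\tau>0$ and $\varepsilon\ge0$, [5, Theorem 3.6] states that $J(\pi;\tilde\theta)$ is at least
$$B_{\tau,\varepsilon}(\pi)=\frac1r\exp\Big(\sum_sd(s)\Big[\sum_a\pi(a|s)\log R(s,a)-\frac\tau r\mathrm{KL}(\pi\|\mu)(s)\Big]-\frac\varepsilon r\Big)$$
on the set
$$\mathcal C^\pi_{\tau,\varepsilon}=\Big\{\tilde\theta:\sum_sd(s)\operatorname{sm}_\tau[c](s)\le\varepsilon\Big\},\qquad c(s,a)=\sum_{s'\ne s}\lambda^a_{ss'}\phi(x^a_{ss'})-r\log\frac{\tilde R(s,a)}{R(s,a)}.\tag{2.1}$$

**Exits and escape rates.** The set $E_s$ of *exits* from $s$ consists of

- the triples $j=(s,a,s')$ with $s'\ne s$ and positive rate $\lambda_j=\pi(a|s)\lambda^a_{ss'}$, for which $x_j=x^a_{ss'}$;
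- a discount exit $\dagger_s$ with rate $r$ and $x_{\dagger_s}=0$, taken at time $T$.

Let $\mathcal V=\{S_t:t\le T\}$ be the set of visited states, and define
$$h_s=\mathbb P(s\in\mathcal V),\qquad \kappa_s=1/[(r-Q)^{-1}]_{ss}.$$
The *escape rate* $\kappa_s\in[r,r-Q_{ss}]$ is the rate at which the chain takes its final exit from $s$. The strong Markov property gives
$$r\,h_s=\kappa_s\,d(s).\tag{2.2}$$
The matrix $(r-Q)^{-1}$ thus provides both $d$ and all the escape rates.

## 3. Main Theoretical Results

We first give the change-of-measure formula, then derive the certificate, and then study its optimality. The proofs are in Appendix A.

### 3.1 Change of Measure through Last Exits

For $s\in\mathcal V$, let $j_s$ be the last exit taken from $s$ up to time $T$. For $V\subseteq\mathcal S$, let $Q^V$ have the rows of $Q$ on $V$ and the rows of $\tilde Q$ elsewhere.

**Theorem 3.1.** *Let*
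$$Z=\frac{\det(r-Q^{\mathcal V})}{\det(r-\tilde Q)}\exp\Big(\sum_{s\in\mathcal V}x_{j_s}\Big),\qquad \omega_s=\max_{j\in E_s}x_j-\min_{j\in E_s}x_j.$$
*Then*
$$\tilde d(s)=\mathbb E[Z;\,S_T=s]\quad\text{for all }s,\qquad |\log Z|\le\sum_{s\in\mathcal V}\omega_s.\tag{3.1}$$

Girsanov's formula has one factor per jump because it reproduces the law of the whole path. The weight $Z$ reproduces the law of $S_T$, which is all that discounted performance depends on.

By Jensen's inequality, (3.1) implies
$$\mathrm{KL}(d\|\tilde d)\le\sum_sh_s\omega_s,\qquad \sum_sd(s)\Big(\frac{d(s)}{\tilde d(s)}\Big)^{1/\tau}\le\mathbb E\exp\Big(\frac1\tau\sum_{s\in\mathcal V}\omega_s\Big).$$
For unperturbed rewards, the second inequality gives a sufficient condition for membership in the occupancy-based set of [5, Theorem 3.2]. It involves only baseline paths.

### 3.2 Robustness at Every Event Rate

Charging per visited state is efficient for frequently repeated jumps, while charging per jump is efficient for rare jumps or very small errors. To combine them, we choose at each state a compact interval $I$, called a *window*. We pay once for its length $|I|$, and we pay the entropy rate only for the part of each log-ratio that lies outside it. Define
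$$\phi_I(x)=\min_{z\in I}\phi(x-z),\qquad c^I(s,a)=\sum_{s'\ne s}\lambda^a_{ss'}\phi_I(x^a_{ss'})-r\log\frac{\tilde R(s,a)}{R(s,a)}.$$

**Theorem 3.2.** *For a policy $\pi$, $\tau>0$ and $\varepsilon\ge0$, let*
$$\mathcal W^\pi_{\tau,\varepsilon}=\Big\{\tilde\theta:\sum_sd(s)\inf_I\Big[\kappa_s|I|+r\phi_I(0)+\operatorname{sm}_\tau[c^I](s)\Big]\le\varepsilon\Big\}.\tag{3.2}$$
*Then $\mathcal W^\pi_{\tau,\varepsilon}\supseteq\mathcal C^\pi_{\tau,\varepsilon}$, and*
$$\inf_{\tilde\theta\in\mathcal W^\pi_{\tau,\varepsilon}}J(\pi;\tilde\theta)\ge B_{\tau,\varepsilon}(\pi).$$
*The set $\mathcal W^\pi_{\tau,\varepsilon}$ is nondecreasing in $\tau$, and its defining constraint is convex in $(x,\log\tilde R)$. It contains every model with $\max|x^a_{ss'}|\le\eta$ and $\tilde R\ge e^{-\eta}R$, provided that*
$$\eta\le\frac{\varepsilon}{r(2\,\mathbb E|\mathcal V|+1)}.\tag{3.3}$$

The bound $B_{\tau,\varepsilon}$ is unchanged, so the same entropy-regularized policy maximizes it. Checking (3.2) requires a two-variable convex minimization at each state. Since $|\mathcal V|\le|\mathcal S|$, the radius (3.3) is bounded below independently of the jump rates.

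**Example 3.3 (Degeneracy of the entropy-rate set).** Take an irreducible chain with one action and an unperturbed reward, and multiply the rates of both models by $N$. The constraint (2.1) becomes
$$N\sum_sd_N(s)\sum_{s'\ne s}\lambda_{ss'}\phi(x_{ss'})\le\varepsilon.$$
As $N\to\infty$, the occupancy $d_N$ tends to the positive invariant law. Hence $\max|x_{ss'}|=O(N^{-1/2})$ on $\mathcal C^\pi_{\tau,\varepsilon}$. In contrast, $\mathcal W^\pi_{\tau,\varepsilon}$ contains all models with $\max|x_{ss'}|\le\varepsilon/(r(2|\mathcal S|+1))$, for every $N$.

### 3.3 The Optimal Local Certificate

To isolate the cost of perturbing the dynamics, consider one action and an unperturbed reward, with $r$ fixed. Let $\lambda=(\lambda_1,\dots,\lambda_k)$ and $\tilde\lambda=(\tilde\lambda_1,\dots,\tilde\lambda_k)$ list the positive outgoing rates of a state, in any common order.

A *local cost* is a function $\Psi(\lambda,\tilde\lambda,\kappa)\in[0,\infty]$ that is nondecreasing in $\kappa\ge r$ and vanishes when $\tilde\lambda=\lambda$. It is *admissible* if
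$$\log\big(rJ(\tilde\theta)\big)\ge\sum_sd(s)\Big[\log R(s)-\frac1r\Psi(\lambda_{s\cdot},\tilde\lambda_{s\cdot},\kappa_s)\Big]$$
for all pairs of finite chains, all $\rho$ and all $R>0$. By Jensen's inequality in one direction and the choice $R=d/\tilde d$ in the other, this is equivalent to
$$r\,\mathrm{KL}(d\|\tilde d)\le\sum_sd(s)\,\Psi(\lambda_{s\cdot},\tilde\lambda_{s\cdot},\kappa_s).\tag{3.4}$$
The entropy rate is one admissible cost.

Set $x_j=\log(\tilde\lambda_j/\lambda_j)$, and include the discount exit as $\lambda_0=r$, $x_0=0$. Let $\mathcal L_I=\sum_{j=0}^k\lambda_j\phi_I(x_j)$. Let $\psi(t)=t^2/2$ for $0\le t\le1$ and $\psi(t)=t-1/2$ for $t\ge1$. Define
$$\Psi^{\rm lin}=\min_I\big\{\mathcal L_I+\kappa|I|\big\},\qquad \Psi^*=\min_I\big\{\mathcal L_I+r\,\psi(\kappa|I|/r)\big\}.\tag{3.5}$$
The first is the admissible cost behind Theorem 3.2, and $\Psi^*\le\Psi^{\rm lin}\le\Psi^*+r/2$.

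**Theorem 3.4.**

1. *The local cost $804\,\Psi^*$ is admissible.*
2. *Every admissible local cost satisfies $\Psi(\lambda,\tilde\lambda,\kappa)\ge10^{-6}\,\Psi^*(\lambda,\tilde\lambda,\kappa)$ for all $\lambda,\tilde\lambda$ and all $\kappa\ge2r$.*

The comparison is pointwise, and the constants do not depend on the number of states, the number of exits, the rates or the size of the perturbation. In particular, when $\kappa\ge2r$, no certificate can save more than a constant factor on one kind of error by charging more for another.

To read the formula, consider two jumps of rate $N$ with log-ratios $\pm\eta$, where $0<\eta\le1$. Then
$$\Psi^*\asymp\min\{N\eta^2,\ \kappa\eta,\ \kappa^2\eta^2/r\}.$$
The first term is the entropy rate, and the second comes from Theorem 3.1. The third shows that small errors have quadratic cost even as $N\to\infty$.

In two regimes the best constant can be found exactly.

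**Proposition 3.5.** *Let $\Psi$ be admissible.*

1. *If $\Psi$ does not depend on $\kappa$, then $\Psi\ge\min_z\mathcal L_{\{z\}}$, and this lower bound is itself admissible.*
2. *With equality for $\Psi=\Psi^{\rm lin}$,*
$$\liminf_{\kappa\to\infty}\ \liminf_{N\to\infty}\frac{\Psi(N\lambda,N\tilde\lambda,\kappa)}{\kappa}\ge\max_{j\ge1}x_j-\min_{j\ge1}x_j.$$

The lower bound in part 1 grows linearly with the event rate unless $x_1=\dots=x_k$. Thus replacing the entropy rate by another function of the jump rates alone cannot remove the dependence on $N$.

### 3.4 Illustration for Market Making and Queueing

**Market making.** The model of [5, Section 3.3] has 21 inventory states and a uniform reference policy. A quote at distance $z\le0.24$ is filled at rate $\lambda_R/(1+e^{\alpha_\Lambda+\beta_\Lambda z})$. Shift the reward by the largest inventory penalty, so that it is positive.

Perturbing $(\alpha_\Lambda,\beta_\Lambda)$ produces log-ratios $x_z$ with
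$$|\log(\tilde R/R)|\le\max_z|x_z|\le|\Delta\alpha_\Lambda|+0.24\,|\Delta\beta_\Lambda|.$$
By (3.3), all perturbations with right-hand side at most $\varepsilon/(43r)$ are certified, for every order rate $\lambda_R$, policy and temperature. By Jensen's inequality, the criterion in (2.1) is at least $c_0\lambda_R\sum_z\phi(x_z)-r\max_z|x_z|$, where $c_0>0$ does not depend on $\lambda_R$. It therefore forces $\max_z|x_z|=O(\lambda_R^{-1/2})$.

**Queueing.** Consider an initially empty queue with capacity $n$, service rate $N$ and arrival rate $\varrho N$, where $\varrho<1$. Stochastic domination by the invariant law gives $d(s)\le\varrho^s$. By (2.2),
$$h_s\le\min\{1,(1+2N/r)\varrho^s\}.$$
Hence $\mathbb E|\mathcal V|=O(\log N)$ uniformly in $n$, and relative errors of order $1/\log N$ are certified. The entropy rate gives order $N^{-1/2}$, and O'Cinneide's bound gives order $1/n$.

## 4. Conclusion

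The dependence of the entropy-rate certificate on the event rate comes from comparing entire paths. Comparing last exits gives the same guarantee on a larger set that does not collapse. The cost (3.5) shows how far certificates based on jump rates and escape rates can be improved.

**Limitations and Future Work.** The constants in Theorem 3.4 are not optimized, and its lower bound does not cover $r\le\kappa<2r$. Optimality concerns the dynamics cost among bounds valid for all chains, so a particular model may admit a better bound. We also keep the assumptions of finite spaces and common support.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

We prove a slightly more general statement for later use. A *killed chain* has finitely many states and disjoint finite exit sets $E_s$ with positive rates. Each exit either leads to another state or is *terminal*, and every $E_s$ contains a terminal exit. At $s$ the chain takes exit $j$ with probability $p_j=\lambda_j/\Lambda_s$, where $\Lambda_s=\sum_{j\in E_s}\lambda_j$. It stops at its first terminal exit, denoted $j_*$. The chain of Section 2 is of this form, with $j_*=\dagger_{S_T}$.

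A *forest* $F$ assigns an exit $F_s\in E_s$ to every state without creating a cycle. Put $\lambda(F)=\prod_s\lambda_{F_s}$ and $\Delta(\lambda)=\sum_F\lambda(F)$.

**Lemma A.1.** *Let $\lambda$ and $\tilde\lambda=\lambda e^x$ be rate vectors on the same exits, where the terminal rates may also differ. Let $\lambda^V$ equal $\lambda$ on exits from $V$ and $\tilde\lambda$ elsewhere. Then, for every function $f$,*
$$\tilde{\mathbb E}f(j_*)=\mathbb E[Zf(j_*)],\qquad Z=\frac{\Delta(\lambda^{\mathcal V})}{\Delta(\tilde\lambda)}\exp\Big(\sum_{s\in\mathcal V}x_{j_s}\Big).$$
*If $x_j\in[u_s,v_s]$ for all $s$ and $j\in E_s$, then $|\log Z|\le\sum_{s\in\mathcal V}(v_s-u_s)$.*

*Proof.* By linearity we may fix the initial state $s_0$. Add a vertex $o$, direct all terminal exits to $o$, and give $o$ a single exit, leading to $s_0$. A *tree rooted at $w$* assigns an exit to each vertex other than $w$, so that following the exits always leads to $w$. Forests are the trees rooted at $o$.

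Consider the following chain on trees, from [1]. Draw an exit $j$ of the root with probability $p_j$ and add it. Then delete the exit assigned to the endpoint of $j$, which becomes the new root.

The measure $p(G)=\prod_{j\in G}p_j$ is invariant for this chain. Indeed, let $G'$ have root $w'$. Adding any $j'\in E_{w'}$ creates a unique cycle, which passes through $w'$. Deleting the exit $j$ of that cycle that enters $w'$ gives a tree $G$ that moves to $G'$ via $j$. This is a bijection from $E_{w'}$ onto the pairs $(G,j)$ that lead to $G'$, and $p(G)p_j=p(G')p_{j'}$. Summing over $j'$ proves invariance.

The root follows the original chain, so it reaches $o$ almost surely from any vertex. Write the transition matrix $P$ in blocks, with index $0$ for forests and $1$ for other trees, and let $p^{(0)}$ be the restriction of $p$ to forests. Eliminating block $1$ from $pP=p$ gives
$$p^{(0)}=p^{(0)}\big(P_{00}+P_{01}(1-P_{11})^{-1}P_{10}\big).$$
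Thus the law $\lambda(F)/\Delta(\lambda)$, which is proportional to $p^{(0)}$, is preserved by one excursion from $o$.

Draw $F'$ from this law, run an independent path from $s_0$, and set
$$F_s=j_s\quad(s\in\mathcal V),\qquad F_s=F'_s\quad(s\notin\mathcal V).$$
This is the effect of one excursion, so $F$ has the same law as $F'$. Following last exits from $s_0$ moves forward in time. Hence the terminal exit $j_*(F)$ reached from $s_0$ in $F$ equals $j_*$.

Using these facts first for $\tilde\lambda$ and then for $\lambda$,
$$\tilde{\mathbb E}f(j_*)=\sum_F\frac{\tilde\lambda(F)}{\Delta(\tilde\lambda)}f(j_*(F))=\frac{\Delta(\lambda)}{\Delta(\tilde\lambda)}\,\mathbb E\Big[f(j_*)\prod_{s\in\mathcal V}e^{x_{j_s}}\prod_{s\notin\mathcal V}e^{x_{F'_s}}\Big].$$
Given the path, the last product has mean $\Delta(\lambda^{\mathcal V})/\Delta(\lambda)$. This proves the identity.

Finally, comparing the two sums forest by forest gives
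$$-\sum_{s\in V}v_s\le\log\frac{\Delta(\lambda^V)}{\Delta(\tilde\lambda)}\le-\sum_{s\in V}u_s,$$
which proves the bound on $Z$. ∎

In the setting of Section 2, the directed matrix-tree theorem states that $\Delta(\lambda)=\det(r-Q)$, and likewise for $\tilde\lambda$ and $\lambda^V$. Theorem 3.1 follows. ∎

### A.2 Proof of Theorem 3.2

Fix windows $I_s$, and put
$$\delta_s=|I_s|,\qquad D=\sum_{s\in\mathcal V}\delta_s,\qquad K=\frac1r\sum_sd(s)\sum_{j\in E_s}\lambda_j\phi_{I_s}(x_j).$$
For $j\in E_s$, let $z_j$ be the point of $I_s$ nearest to $x_j$, and let $y_j=x_j-z_j$. Then $\phi_{I_s}(x_j)=\phi(y_j)$.

Introduce the intermediate killed chain with rates $\lambda'_j=\lambda_je^{y_j}$ and law $\mathbb P'$. Let $L=d\mathbb P'/d\mathbb P$ be the density on exit sequences. The expected number of exits taken from $s$ is $\Lambda_sd(s)/r$, and
$$\sum_{j\in E_s}p_j\log\frac{p_j}{p'_j}=\log\sum_{j\in E_s}p_je^{y_j}-\sum_{j\in E_s}p_jy_j\le\sum_{j\in E_s}p_j\phi(y_j).$$
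Since $\mathbb EL=1$, it follows that
$$\mathbb E\phi(\log L)=-\mathbb E\log L\le K.\tag{A.1}$$

Because $\log(\tilde\lambda_j/\lambda'_j)=z_j\in I_s$, Lemma A.1 applied to $(\lambda',\tilde\lambda)$ gives
$$\tilde d(s)\ge\mathbb E'[e^{-D};S_T=s]=\mathbb E[Le^{-D};S_T=s].$$
Here and below, $S_T$ denotes the state at which a killed chain stops. By Jensen's inequality, on the support of $d$,
$$\log\frac{d(s)}{\tilde d(s)}\le\mathbb E[D-\log L\mid S_T=s].\tag{A.2}$$
Averaging and using (2.2), we obtain
$$r\,\mathrm{KL}(d\|\tilde d)\le rK+\sum_sd(s)\kappa_s\delta_s.\tag{A.3}$$
In particular, $\Psi^{\rm lin}$ is admissible.

The remaining steps follow [5]. Jensen's inequality gives
$$\log\big(rJ(\pi;\tilde\theta)\big)\ge\sum_{s,a}d(s)\pi(a|s)\log\tilde R(s,a)-\mathrm{KL}(d\|\tilde d).$$
Combining this with (A.3),
$$r\log\big(rJ(\pi;\tilde\theta)\big)\ge\sum_sd(s)\Big[\sum_a\pi(a|s)\big(r\log R-c^{I_s}\big)(s,a)-\kappa_s\delta_s-r\phi_{I_s}(0)\Big].$$
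The Gibbs variational inequality states that
$$\sum_a\pi(a|s)c^{I}(s,a)\le\tau\mathrm{KL}(\pi\|\mu)(s)+\operatorname{sm}_\tau[c^{I}](s).$$
Substituting and optimizing each window proves the performance bound.

The window $\{0\}$ shows that $\mathcal C^\pi_{\tau,\varepsilon}\subseteq\mathcal W^\pi_{\tau,\varepsilon}$. Monotonicity holds because $\operatorname{sm}_\tau$ is nonincreasing in $\tau$. The function $\phi_{[u,v]}(x)$ is jointly convex in $(u,v,x)$, and $\operatorname{sm}_\tau$ is convex and nondecreasing in its argument. So the constraint remains convex after minimizing over $(u,v)$.

For the last claim, take $I=[-\eta,\eta]$. By (2.2), the criterion in (3.2) is then at most
$$\sum_sd(s)(2\eta\kappa_s+r\eta)=r\eta(2\,\mathbb E|\mathcal V|+1).\qquad∎$$

### A.3 Proof of Theorem 3.4, Part 1

Keep the notation of A.2. Let $d'$ be the law of $S_T$ under $\mathbb P'$, and put $U=1-e^{-D}$.

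**Step 1: $\tilde{\mathbb E}U^2\le4\,\mathbb E'U^2$.** For $s\in\mathcal V$, let $D_s^-$ be the sum of $\delta$ over the distinct states visited before the first visit to $s$. Let $D_s^+$ be the value of $D$ for the path restarted at that visit. Then $D-D_s^-\le D_s^+\le D$. With a subscript on an expectation denoting the initial state, we claim that
$$\tilde{\mathbb E}_se^{-D}\ge\mathbb E'_se^{-2D},\qquad \tilde{\mathbb E}[e^{-2D_s^-};s\in\mathcal V]\le\mathbb E'[e^{-D_s^-};s\in\mathcal V].\tag{A.4}$$

For the first inequality, fix a set $\Omega$ of states, delete it, and declare the exits leading into it terminal. Lemma A.1 gives
$$\tilde{\mathbb P}_s(\mathcal V\cap\Omega=\emptyset)\ge\mathbb E'_s[e^{-D};\mathcal V\cap\Omega=\emptyset].$$
Now average over a random $\Omega$ that contains each $s'$ independently with probability $1-e^{-\delta_{s'}}$.

For the second, let $s\notin\Omega$ and delete $\Omega\cup\{s\}$. Let $G$ be the event that the path reaches $s$ without meeting $\Omega$. Lemma A.1 gives $\tilde{\mathbb P}(G)\le\mathbb E'[e^{D_s^-};G]$. Average over $\Omega$ with inclusion probabilities $1-e^{-2\delta_{s'}}$. In both arguments, paths that start in a deleted state contribute equally to the two sides. This proves (A.4).

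The intervals $[D_s^-,D_s^-+\delta_s)$ for $s\in\mathcal V$ partition $[0,D)$. Therefore
$$U^2=2\int_0^De^{-2t}\big(1-e^{-(D-t)}\big)\,dt\le2\sum_{s\in\mathcal V}e^{-2D_s^-}(1-e^{-\delta_s})(1-e^{-D_s^+}).$$
The first inequality in (A.4) implies $\tilde{\mathbb E}_sU\le2\,\mathbb E'_sU$. Using this, the second inequality in (A.4), and the strong Markov property under both laws,
$$\tilde{\mathbb E}U^2\le4\,\mathbb E'\sum_{s\in\mathcal V}e^{-D_s^-}(1-e^{-\delta_s})(1-e^{-D_s^+})\le4\,\mathbb E'U^2.$$
The last step uses $1-e^{-D_s^+}\le U$ and the telescoping identity $\sum_{s\in\mathcal V}e^{-D_s^-}(1-e^{-\delta_s})=U$.

**Step 2: Hellinger distance.** Write $\mathsf H^2(d,\tilde d)=\sum_s(\sqrt{d(s)}-\sqrt{\tilde d(s)})^2$. Applying Lemma A.1 in both directions gives
$$d'(s)-\tilde d(s)\le\mathbb E'[U;S_T=s],\qquad \tilde d(s)-d'(s)\le\tilde{\mathbb E}[U;S_T=s].$$
By the Cauchy–Schwarz inequality and Step 1,
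$$\mathsf H^2(d',\tilde d)\le\sum_s\frac{(d'(s)-\tilde d(s))^2}{\max\{d'(s),\tilde d(s)\}}\le\mathbb E'U^2+\tilde{\mathbb E}U^2\le5\,\mathbb E'U^2.$$

Since $(\sqrt t-1)^2\le\phi(\log t)$, data processing and (A.1) give $\mathsf H^2(d,d')\le\mathbb E(\sqrt L-1)^2\le K$. Also $L\le2+2(\sqrt L-1)^2$ and $U^2\le\min\{1,2\psi(D)\}$, so $\mathbb E'U^2\le4\,\mathbb E\psi(D)+2K$. The triangle inequality now gives
$$\mathsf H^2(d,\tilde d)\le22K+40\,\mathbb E\psi(D).\tag{A.5}$$

**Step 3: relative entropy.** We use two elementary inequalities, valid for $t>0$ and $w\in\mathbb R$:
$$\phi(\log t)\le5(\sqrt t-1)^2+(-\log t-1)_+,\qquad (w-\tfrac12)_+\le2\phi(-w).$$
For $t\ge1/e$, the first follows from $\phi(\log t)\le(1+2/\sqrt t)(\sqrt t-1)^2$. For $t<1/e$, it reduces to $t\le5(1-\sqrt t)^2$, which holds there. The second holds because $2\phi(-w)-w+\frac12$ has minimum $\log2-\frac12>0$.

Take $t=\tilde d(s)/d(s)$ and average under $d$. By (A.2) and Jensen's inequality, and then by (A.1) and (A.5),
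$$\mathrm{KL}(d\|\tilde d)\le5\mathsf H^2(d,\tilde d)+\mathbb E(-\log L-\tfrac12)_++\mathbb E(D-\tfrac12)_+\le112K+201\,\mathbb E\psi(D).\tag{A.6}$$

**Step 4: a statewise bound.** Let $t_s=\kappa_s\delta_s/r$, $f(s)=\min\{t_s,1\}$ and $g(s)=t_s-f(s)$. Then $\psi(t_s)=f(s)^2/2+g(s)$. Put $D_f=\sum_{s\in\mathcal V}rf(s)/\kappa_s$, and define $D_g$ in the same way. We have $D=D_f+D_g$ and $\psi(D)\le D_f^2/2+D_g$. By (2.2), $\mathbb ED_g=\sum_sd(s)g(s)$.

Let $A_t=r\int_0^tf(S_u)\,du$. Equation (2.2), applied with initial state $s$, gives $\mathbb E_sD_f=\mathbb E_sA_T$. Ordering the states by their first visits and using the strong Markov property,
$$\mathbb ED_f^2\le2\sum_sd(s)f(s)\,\mathbb E_sA_T=\mathbb EA_T^2.$$
Moreover,
$$\mathbb EA_T^2=2\int_0^\infty re^{-rt}\,\mathbb E[f(S_t)A_t]\,dt=2\,\mathbb E[f(S_T)A_T].$$
As in the proof of Hardy's inequality, Cauchy–Schwarz gives $\mathbb EA_T^2\le4\sum_sd(s)f(s)^2$. Hence
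$$\mathbb E\psi(D)\le4\sum_sd(s)\psi(t_s).$$

Insert this in (A.6) and choose the windows that attain $\Psi^*$. This proves (3.4) for $804\,\Psi^*$. ∎

### A.4 Proof of Theorem 3.4, Part 2

By rescaling time, assume $r=1$. For a real process $X$, let $\operatorname{osc}X=\sup_{t\le T}X_t-\inf_{t\le T}X_t$. The following lemma turns a lattice walk with small range into a lower bound on every admissible cost.

**Lemma A.2.** *Let $\alpha>0$, and let $\xi_1,\dots,\xi_k$ be finitely supported random variables in $\alpha\mathbb Z$. Let $X$ start at $0$ and, for each $j$, add an independent copy of $\xi_j$ at rate $\lambda_j$. Suppose that*
$$1+\mathbb E\operatorname{osc}X/\alpha<\kappa,\qquad b:=\sum_{j\ge1}\tilde\lambda_j(\mathbb Ee^{\xi_j}-1)<1.$$
*Then every admissible $\Psi$ satisfies*
$$\Psi(\lambda,\tilde\lambda,\kappa)\ge\sum_{j\ge1}\lambda_j\mathbb E\xi_j+\log(1-b).$$

*Proof.* Build a chain on $(\mathbb Z/n\mathbb Z)\times\{0,\dots,k\}$, started at $(0,0)$. From $(i,0)$ it jumps to $(i,j)$ at rate $\lambda_j$ in the baseline and at rate $\tilde\lambda_j$ in the perturbed model. From $(i,j)$ with $j\ge1$ it jumps at total rate $n$, in both models, to the random state $(i+\xi_j/\alpha,0)$.

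Only the states $(i,0)$ are perturbed. By translation symmetry they share an escape rate $\kappa^{(n)}$. The first coordinate is a delayed copy of $X/\alpha$ modulo $n$, so (2.2) gives
$$\kappa^{(n)}\sum_id(i,0)=\sum_ih_{(i,0)}\le1+\mathbb E\operatorname{osc}X/\alpha.$$
Since $\sum_id(i,0)\to1$, we have $\kappa^{(n)}\le\kappa$ for large $n$. Then (3.4) and monotonicity give $\mathrm{KL}(d\|\tilde d)\le\Psi(\lambda,\tilde\lambda,\kappa)$.

Represent $i$ by an integer in $(-n/2,n/2]$. As $n\to\infty$, the laws of $\alpha i$ under $d$ and $\tilde d$ converge to those of $X_T$ and $\tilde X_T$, where $\tilde X$ uses the rates $\tilde\lambda_j$. Data processing, lower semicontinuity of relative entropy and the Gibbs inequality give
$$\Psi(\lambda,\tilde\lambda,\kappa)\ge\mathbb EX_T-\log\mathbb Ee^{\tilde X_T}.$$
Finally, $\mathbb EX_T=\sum_j\lambda_j\mathbb E\xi_j$ and $\mathbb Ee^{\tilde X_T}=1/(1-b)$. ∎

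To check the range condition, split each jump of $X$ into two summands. Suppose that, per unit time, $X$ has mean $\sigma_0$, the first summands have absolute first moment $\sigma_1$, and the second summands have second moment $\sigma_2$. Then
$$\mathbb E\operatorname{osc}X\le|\sigma_0|+2\sigma_1+4\sqrt{\sigma_2}.\tag{A.7}$$
Indeed, $X$ is its drift plus two compensated sums. The first has expected total variation at most $2\sigma_1$ on $[0,T]$, and Doob's $L^2$ inequality bounds the second.

We now construct a suitable walk for given $(\lambda,\tilde\lambda,\kappa)$ with $\kappa\ge2$ and $\Psi^*>0$.

**Step 1: the optimal window.** Let $I=[u,v]$ attain $\Psi^*$. If $u=v$, then $\psi'(0)=0$ and optimality under widening force $x_j=u$ for all $j$, so that $\Psi^*=0$. Hence $\delta=v-u>0$.

Put $t=\kappa\delta$ and $m=\kappa\min\{t,1\}$. Among the indices $j\ge0$, let $E_-=\{j:x_j<u\}$ and $E_+=\{j:x_j>v\}$. Define $y_j$ as in A.2. The first-order conditions in $u$ and $v$ are
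$$\sum_{E_-}\lambda_j(1-e^{y_j})=m=\sum_{E_+}\lambda_j(e^{y_j}-1).\tag{A.8}$$
In particular, $\mathcal L_I=-\sum_j\lambda_jy_j$.

**Step 2: target jumps.** Set $w_j=v-x_j$, and define thinned rates $\nu_j\in[0,\lambda_j]$ by
$$\nu_j=\lambda_j\ \text{ on }E_+,\qquad \nu_j=\lambda_j\frac{1-e^{y_j}}{1-e^{-w_j}}\ \text{ on }E_-,\qquad \nu_j=0\ \text{ otherwise}.$$
Note that $w_j=-y_j$ on $E_+$ and $w_j=|y_j|+\delta$ on $E_-$. With sums over $j\ge0$, put
$$\Gamma=\sum\nu_jw_j,\qquad M=\sum\nu_j\min\{|w_j|,1\},\qquad \Sigma=\sum\nu_j\min\{w_j^2,|w_j|\}.$$

The function $\chi(z)=z/(1-e^{-z})=\frac z2+\frac z2\coth\frac z2$ satisfies $\chi(z+\delta)\ge\chi(z)+\delta/2$ for $z>0$. On $E_-$ this gives
$$\nu_jw_j\ge\lambda_j\big(-y_j+(1-e^{y_j})\delta/2\big).$$
Summing, $\Gamma\ge\mathcal L_I+m\delta/2$. Since $m\delta=t\min\{t,1\}$, we get
$$\Gamma\ge\Psi^*/2,\qquad m\le\kappa\min\{1,\sqrt{2\Gamma}\}.\tag{A.9}$$

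By (A.8),
$$\sum_{j\ge0}\nu_j(1-e^{-w_j})=0.\tag{A.10}$$
Thus $\Gamma=\sum\nu_j\phi(-w_j)$. As $\phi(-w)\ge\min\{w^2,|w|\}/3$, this gives $\Sigma\le3\Gamma$.

Finally, $\min\{w_j,1\}\le2(1-e^{-w_j})$ on $E_-$, and $|w_j|\le e^{y_j}-1$ on $E_+$. By (A.8), $0<M\le3m$.

**Step 3: rounding.** Let $\alpha=\Gamma/(2M)$. For $j\ge1$, let $\hat w_j$ be the random variable supported on the two points of $\alpha\mathbb Z$ that enclose $w_j$ and satisfying $\mathbb Ee^{\hat w_j}=e^{w_j}$. Then
$$0\le w_j-\mathbb E\hat w_j\le\alpha\min\{|w_j|,1\}.\tag{A.11}$$
To see this, let $z\in[0,\alpha]$ be the distance from $w_j$ to the lower point. The difference in (A.11) equals $z-\alpha(e^z-1)/(e^\alpha-1)$. This function of $z$ is concave and vanishes at both endpoints, and its derivative decreases by exactly $\alpha$ over the interval. It is therefore nonnegative, $\alpha$-Lipschitz and at most $\alpha$. Since $\operatorname{dist}(w_j,\alpha\mathbb Z)\le|w_j|$, (A.11) follows.

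Let $q=10^{-5}$. Let $\xi_j$ equal $\hat w_j$ with probability $q\nu_j/\lambda_j$, and $0$ otherwise. Using $\tilde\lambda_j=\lambda_je^{v-w_j}$, (A.10) and $w_0=v$,
$$1-b=1-qe^v\sum_{j\ge1}\nu_j(1-e^{-w_j})=1+q\nu_0(e^{w_0}-1)\ge e^{q\nu_0w_0}.$$
The last inequality is convexity of the exponential, since $0\le q\nu_0\le1$. Together with (A.11) and (A.9), it gives
$$\sum_{j\ge1}\lambda_j\mathbb E\xi_j+\log(1-b)\ge q(\Gamma-\alpha M)=\frac{q\Gamma}2\ge\frac{q\Psi^*}4.\tag{A.12}$$

**Step 4: the range.** Split $\hat w_j$ into $w_j\mathbf 1_{\{|w_j|>1\}}$ and a remainder $\zeta_j$. There are three cases.

- If $|w_j|>1$, then $\zeta_j^2\le\alpha^2$.
- If $\alpha\le|w_j|\le1$, then $\zeta_j^2\le4w_j^2$.
- Otherwise $\zeta_j$ takes values in $\{0,\alpha\}$ or in $\{0,-\alpha\}$. Then $\mathbb E\zeta_j^2=\alpha|\mathbb E\hat w_j|\le\alpha(1+\alpha)|w_j|$ by (A.11).

Consequently,
$$\sigma_1\le3q\Gamma,\qquad \sigma_2\le q\big(4\Sigma+\alpha(1+\alpha)M\big)\le q(13\Gamma+\alpha^2M).$$
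Since $\nu_0\le1$, we have $\nu_0|w_0|\le\Sigma+\sqrt\Sigma$. By (A.11),
$$|\sigma_0|\le q(\Gamma+\nu_0|w_0|)\le q(4\Gamma+2\sqrt\Gamma).$$
From $M\le3m$ and (A.9), we have $\Gamma/\alpha\le6\kappa$, $\sqrt\Gamma/\alpha\le9\kappa$ and $\sqrt M\le2\kappa$. Hence (A.7) gives
$$\mathbb E\operatorname{osc}X/\alpha\le(78q+140\sqrt q)\,\kappa<\kappa/2\le\kappa-1.$$
Lemma A.2 therefore applies, and (A.12) yields $\Psi\ge10^{-6}\,\Psi^*$. ∎

### A.5 Proof of Proposition 3.5

For part 1, start from a state whose $k$ jumps lead to distinct absorbing states, and let $\Lambda=\sum_{j\ge0}\lambda_j$. Then $d=(\lambda_j/\Lambda)_{j\ge0}$, and $\tilde d$ is the corresponding normalization of the perturbed rates. The initial state has occupancy $r/\Lambda$, so (3.4) gives
$$\Psi\ge\Lambda\,\mathrm{KL}(d\|\tilde d)=\min_z\sum_{j\ge0}\lambda_j\phi(x_j-z).$$
This cost is admissible by (A.3) with windows of length zero.

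For part 2, assume $r=1$ and let $\omega=\max_{j\ge1}x_j-\min_{j\ge1}x_j$. The window $I=[\min_{j\ge1}x_j,\max_{j\ge1}x_j]$ gives $\Psi^{\rm lin}\le\kappa\omega+\phi_I(0)$ for every $N$. It remains to prove the lower bound when $\omega>0$.

For large $\kappa$, put $n=\kappa-8\kappa^{3/4}$ and $\alpha=\omega-\log(1+n^{-1/2})>0$. For large $N$, thin a jump with the smallest $x_j$ so that it produces steps $+\alpha$ at baseline rate $n^{3/2}+n$. Thin a jump with the largest $x_j$ so that it produces steps $-\alpha$ at baseline rate $n^{3/2}$. Let all other $\xi_j$ vanish.

The perturbed downward rate is $e^\alpha$ times the perturbed upward rate, so $b=0$. By (A.7),
$$1+\mathbb E\operatorname{osc}X/\alpha\le1+n+7n^{3/4}<\kappa.$$
Lemma A.2 gives $\Psi(N\lambda,N\tilde\lambda,\kappa)\ge\alpha n$, and $\alpha n/\kappa\to\omega$ as $\kappa\to\infty$. ∎
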